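# Oracle Inequalities for the ADMM Iterates in Group Logistic Regression with $l_{p,q}$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the alternating direction method of multipliers (ADMM), with exactly solved subproblems, for logistic regression with the penalty $\lambda\|\beta\|_{p,q}^q$, where $1\le p\le 2$ and $0<q<1$. We prove oracle inequalities for the points that the algorithm computes. First, assume a group restricted curvature condition at a target with $S$ nonzero groups and bounded loss, and take $\lambda$ in a suitable range. Then all late iterates have squared error $O(S\lambda^{2/(2-q)})$, for every starting point and every ADMM parameter $\rho>0$, even if the iterates do not converge. The constants depend on $\rho$ and on the smoothness constant $L$ of the loss. Second, for arbitrary data, ADMM started at zero with the matching multiplier converges once $\rho\ge C\sqrt{ML}$, where $M$ is the smoothness constant along vectors of a specified sparsity. The general theory requires $\rho>L$. Under the curvature condition, continuation in $\lambda$ then gives an oracle inequality whose constant is independent of $L$. For well-conditioned $n\times d$ Gaussian designs and bounded, sufficiently sparse signals, it attains the minimax rate in $O(\sqrt{1+d/n}\,\log n)$ iterations. Third, the square root is sharp: in a Gaussian logistic model with $d\gg n$ and one weak coefficient, the iterates oscillate forever whenever $\rho\le c\sqrt{d/n}$. For $p<2$, the constants also depend on the group size.

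**Keywords:** logistic regression; group sparsity; $l_{p,q}$ regularization; oracle inequality; nonconvex ADMM

**MSC:** 62J07; 62J12; 90C26

## 1. Introduction

In many classification problems the explanatory variables fall into known groups, and only a few groups matter. The group LASSO [1,2] selects groups through a convex penalty. The group bridge [3] and the more general $l_{p,q}$ regularization [4] use a nonconvex penalty, which shrinks large coefficients less. Partition $\{1,\dots,d\}$ into $N$ groups $G$ of size at most $m$, and put

$$\|\beta\|_{p,q}^q=\sum_G\|\beta_G\|_p^q,\qquad 1\le p\le2,\quad 0<q<1 .$$

For a matrix $X\in\mathbb R^{n\times d}$ with rows $X_i$ and labels $y_i\in\{0,1\}$, Zhang, Wei and Liu [5] proposed to minimize $F=f+g$, where

$$f(\beta)=\frac1n\sum_{i=1}^n\big[\log(1+e^{X_i\beta})-y_iX_i\beta\big],\qquad g(\beta)=\lambda\|\beta\|_{p,q}^q. \tag{1}$$

Their algorithm is the alternating direction method of multipliers (ADMM) with a parameter $\rho>0$:

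$$\begin{aligned}
\beta^{k+1}&=\arg\min_\beta\ f(\beta)+\langle u^k,\beta\rangle+\tfrac\rho2\|\beta-r^k\|^2,\\
r^{k+1}&\in\arg\min_r\ g(r)-\langle u^k,r\rangle+\tfrac\rho2\|\beta^{k+1}-r\|^2,\\
u^{k+1}&=u^k+\rho(\beta^{k+1}-r^{k+1}).
\end{aligned}\tag{2}$$

Throughout, both subproblems are solved exactly, and ties are broken arbitrarily.

The oracle inequality and the recovery bound in [5] concern the level set $\{F\le g(\bar\beta)\}$, where $\bar\beta$ is a sparse target. The iteration (2) is not shown to reach this set, which for nonseparable data is empty when $\lambda$ is small. The experiments in [5] use $\rho=0.1$, with the remark that $\rho$ affects only the speed, and a provably convergent algorithm is left for future work. We ask whether (2) computes a good estimator, and what the role of $\rho$ is. Convergence to a local minimizer would not answer the first question, because $0$ is always one.

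Convergence theorems for nonconvex ADMM [6–9] require $\rho$ to be at least of the order of the Lipschitz constant $L$ of $\nabla f$. For a convex loss, Themelis and Patrinos [8] obtain the condition $\rho>L$ and show that it is tight over general penalties. For Gaussian designs, $L$ is of order $1+d/n$. Bayram and Selesnick [10] obtain $\rho\ge\sqrt{wL}$ when $g$ is $w$-weakly convex and $f$ is $w$-strongly convex. The penalty in (1) is not weakly convex for any $w$.

On the statistical side, Loh and Wainwright [11] treat stationary points for weakly convex Lipschitz penalties under a side constraint. Barber and Sidky [12] prove the result closest to our first theorem. They bound the error of averaged ADMM iterates under restricted strong convexity, for penalties that are sums of a convex and a differentiable function. Both settings exclude (1). For $l_q$ penalties there are results on global and suitable sparse local minimizers [4,13], and on iterative thresholding with a prescribed sparsity [14].

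We prove the following.

1. **Accuracy does not require convergence** (Theorem 1). Assume a restricted curvature condition and $f(\bar\beta)\le1$, and take $\lambda$ in a suitable range. Then all late iterates satisfy an oracle inequality, for any $\rho>0$ and any starting point. The constants depend on $\rho$ and $L$.
2. **Convergence needs only $\rho\ge C\sqrt{ML}$** (Theorem 2), where $M$ is a sparse version of $L$. This holds for arbitrary data, from the start $r^0=0$, $u^0=-\nabla f(0)$. Under the curvature condition, continuation in $\lambda$ gives an oracle inequality with a constant independent of $L$ (Theorem 3).
3. **The square root is sharp** (Theorem 4). In a Gaussian logistic model with $d\gg n$ and one weak coefficient, the iterates from this start oscillate forever for every $\rho\le c\sqrt{d/n}$.

Section 2 proves the first result and Section 3 the second. Section 4 applies them to Gaussian designs and proves the third. Section 5 concludes.

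We write $\|\cdot\|$ for the Euclidean and operator norms. A vector is *$s$-sparse* if it has at most $s$ nonzero groups, and $h_J$ is the restriction of $h$ to a set $J$ of groups. Put $\chi=m^{1/p-1/2}$, so that $\|h_G\|\le\|h_G\|_p\le\chi\|h_G\|$, and put

$$\|h\|_X=\frac{\|Xh\|}{2\sqrt n},\qquad M_s=\max\{\|h\|_X^2:\ \|h\|=1,\ h\text{ is }s\text{-sparse}\}.$$

Let $L>0$ be any number with $L\ge\|X\|^2/(4n)$, and let $\theta=\rho/(L+\rho)$. We use

$$D(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle,\qquad \omega=\sqrt{2D},\qquad D_{\rm s}(a,b)=D(a,b)+D(b,a).$$

Finally, define

$$\tau=\Big(\frac{2(1-q)\lambda}{\rho}\Big)^{\frac1{2-q}},\qquad \mu=\min_{t>0}\Big(\lambda t^{q-1}+\frac{\rho t}2\Big)=\frac{2-q}{2(1-q)}\,\rho\tau. \tag{3}$$

The minimum is attained at $t=\tau$, and $\lambda\le\mu^{2-q}\rho^{q-1}$. For fixed $\rho$, the *threshold* $\mu$ is a constant multiple of $\lambda^{1/(2-q)}$.

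## 2. Theoretical Analysis

We begin with properties of the penalty and of the loss. On one group let $\psi(x)=\lambda\|x\|_p^q$. Call $(x,u)$ a *proximal pair* of $z$ if $x$ minimizes $\psi(x)-\langle z,x\rangle+\frac\rho2\|x\|^2$ and $u=z-\rho x$. Equivalently, $z=u+\rho x$ and

$$\psi(x+\delta)\ge\psi(x)+\langle u,\delta\rangle-\tfrac\rho2\|\delta\|^2\quad\text{for all }\delta. \tag{4}$$

Define the norm

$$|z|_*=\mu\sup_{\delta\ne0}\frac{\langle z,\delta\rangle}{\psi(\delta)+\rho\|\delta\|^2/2}.$$

The denominator is at least $\mu\|\delta\|$, and it is at most $\chi\mu\|\delta\|$ when $\|\delta\|=\tau$. Hence $\|z\|/\chi\le|z|_*\le\|z\|$. The next lemma extends the known scalar thresholding rule [15].

**Lemma 1.** *There is $c_0=c_0(q,\chi)\in(0,1)$ such that every proximal pair $(x,u)$ of $z$ satisfies the following.*

*(a) $x=0$ if $|z|_*<\mu$, and $x\ne0$ if $|z|_*>\mu$.*

*(b) $\|u\|\le\chi\mu$ and $\langle u,x\rangle=q\psi(x)$.*

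*(c) If $x\ne0$, then $\|x\|\ge\tau$, $\|u\|\le q\chi\lambda\|x\|^{q-1}$ and $|u|_*\le(1-c_0)\mu$.*

**Proof.** Part (a) follows by comparison with $0$. Since $\psi$ is subadditive, (4) gives $|u|_*\le\mu$. Taking $\delta=tx$ with $t\to0^\pm$ gives the identity in (b).

Let $x\ne0$. The choice $\delta=-x$ gives $\frac\rho2\|x\|^2\ge(1-q)\psi(x)$, so $\|x\|\ge\tau$. By concavity,
$$\psi(x+\delta)-\psi(x)\le q\lambda\|x\|_p^{q-1}\|\delta\|_p,$$
and letting $\delta\to0$ in (4) bounds $\|u\|$.

On a ray where $\langle u,\delta\rangle>0$, the ratio defining $|u|_*$ is largest when $\frac\rho2\|\delta\|^2=(1-q)\psi(\delta)$. Such a $\delta$ has $\|\delta\|\le\chi\tau$, and hence $\|\delta\|_p\le\chi^2\|x\|_p$. The function $(1+t)^q-t^q$ is decreasing, so
$$\psi(x+\delta)-\psi(x)\le\kappa\psi(\delta),\qquad \kappa=(1+\chi^{-2})^q-\chi^{-2q}<1 .$$
By (4), the ratio is at most $(\kappa+1-q)/(2-q)$. We may take $c_0=(1-\kappa)/(2-q)$. $\square$

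**Lemma 2.** *For an integer $S\ge1$ let $\nu(w)=S^{-1/2}\max_{|J|\le S}\|w_J\|$. Then $\|w_J\|\le\nu(w)\sqrt{\max\{S,|J|\}}$ for every $J$, and*

$$|\langle w,h\rangle|\le\nu(w)\big(\sqrt S\,\|h\|+\|h\|_{2,1}\big),\qquad \|h\|_{2,1}\le\|h\|_{2,q}^{\frac q{2-q}}\|h\|^{\frac{2-2q}{2-q}} .$$

**Proof.** The $S$ largest groups of $w$ have total norm $\nu(w)\sqrt S$, and every other group has norm at most $\nu(w)$. This gives the first two claims. The third is Hölder's inequality. $\square$

**Proposition 1.** *For all $a,b,h$,*

$$|\langle\nabla f(a)-\nabla f(b),h\rangle|\le\omega(a,b)\|h\|_X,\qquad \omega(a+h,b)\le\omega(a,b)+\|h\|_X. \tag{5}$$

*The first inequality also holds with $D_{\rm s}(a,b)^{1/2}$ in place of $\omega(a,b)$. Moreover, $\|\nabla f(b)\|^2\le2Lf(b)$.*

**Proof.** Since $0\preceq\nabla^2f\preceq X^TX/(4n)$, for all real $t$ we have
$$0\le D(a+th,b)\le D(a,b)+t\langle\nabla f(a)-\nabla f(b),h\rangle+\tfrac{t^2}2\|h\|_X^2 .$$
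The discriminant gives the first inequality, and $t=1$ then gives the second. Exchanging $a$ and $b$ and averaging the squares gives the version with $D_{\rm s}$. The last claim follows from $f(b-\nabla f(b)/L)\ge0$. $\square$

Put $v^k=-\nabla f(\beta^k)$, $z^k=\rho r^k+u^k$ and $\Delta^k=r^k-r^{k-1}$. The updates (2) give

$$z^{k+1}=\rho\beta^{k+1}+u^k=\rho r^k+v^{k+1},\qquad u^{k+1}=v^{k+1}-\rho\Delta^{k+1}. \tag{6}$$

For $k\ge1$, $(r^k_G,u^k_G)$ is a proximal pair of $z^k_G$. The following identity underlies the classical convex theory [16], and a version of it is used in [12].

**Proposition 2.** *Fix $b\in\mathbb R^d$, and put*
$$\mathcal E_k=\|z^k-\rho b+\nabla f(b)\|^2,\qquad \mathcal N_k=\tfrac\rho2\|\beta^{k+1}-r^k\|^2+D_{\rm s}(\beta^{k+1},b).$$
*Then $\mathcal N_k\ge\theta D(r^k,b)$, and*

$$\frac{\mathcal E_k-\mathcal E_{k+1}}{2\rho}=\mathcal N_k+\langle u^k+\nabla f(b),r^k-b\rangle. \tag{7}$$

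**Proof.** By (6), $z^{k+1}-z^k=\rho(\beta^{k+1}-r^k)=v^{k+1}-u^k$. Hence
$$\mathcal E_{k+1}-\mathcal E_k=-\rho^2\|\beta^{k+1}-r^k\|^2+2\rho\langle v^{k+1}-u^k,\beta^{k+1}-b\rangle+2\rho\langle\beta^{k+1}-r^k,u^k+\nabla f(b)\rangle,$$
which rearranges to (7). By (5), $\omega(r^k,b)\le\omega(\beta^{k+1},b)+\sqrt L\|\beta^{k+1}-r^k\|$. The Cauchy–Schwarz inequality gives the bound on $\mathcal N_k$. $\square$

Fix a target $\bar\beta$ supported on a set $\mathcal S$ of $S\ge1$ groups. Its noise level is $\nu=\nu(\nabla f(\bar\beta))$. Write $H(t)=\min\{t,t^2\}$. The next condition is restricted strong convexity [17] on an $l_q$ cone, as in the group restricted eigenvalue conditions of [4,5].

**Definition 1.** Let $0<\gamma\le1$ and let $s$ be a positive integer. The *group restricted curvature condition* GRCC$(\gamma,s)$ holds if
$$D(\bar\beta+h,\bar\beta)\ge\gamma H(\|h\|)\quad\text{whenever}\quad\|h\|_{2,q}^q\le s^{1-q/2}\|h\|^q .$$

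The cone contains all $s$-sparse vectors.

**Lemma 3.** *Assume GRCC$(\gamma,s)$, $S\le t\le s$ and $\nu\sqrt t\le\gamma/2$. If $f(\beta)\le\log2$ and $h=\beta-\bar\beta$ is $t$-sparse, then $\|h\|\le2/\gamma$ and $D(\beta,\bar\beta)\ge\frac{\gamma^2}2\|h\|^2$.*

**Proof.** We have $\gamma H(\|h\|)\le D(\beta,\bar\beta)\le\log2+\frac\gamma2\|h\|$. This gives $\|h\|\le2/\gamma$, and then $H(\|h\|)\ge\frac\gamma2\|h\|^2$. $\square$

**Theorem 1.** *Let $\rho>0$. There is $C=C(q,\chi,\gamma,\rho,L)$ with the following property. Assume GRCC$(\gamma,s)$, $f(\bar\beta)\le1$ and*

$$C\max\{\nu^2,1/s\}\le\lambda^{\frac2{2-q}}\le\frac1{CS}. \tag{8}$$

*Then, for every start $(r^0,u^0)$ and every $k\ge C\big(\|r^0\|^2+\|u^0\|^2+\log(1/\lambda)\big)$, the iterate $r^k$ is $CS$-sparse and*

$$f(r^k)-f(\bar\beta)+\lambda\|r^k_{\mathcal S^c}\|_{p,q}^q\le CS\lambda^{\frac2{2-q}},\qquad \|r^k-\bar\beta\|^2\le CS\lambda^{\frac2{2-q}}. \tag{9}$$

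**Proof.** By (8) we may assume
$$\max\{\nu,s^{-1/2}\}\le\eta\mu,\qquad \mu\sqrt S\le\eta,$$
where $\eta$ is as small as we need. The constants below do not depend on $\eta$. In particular $s\ge S/\eta^4$, and Lemma 3 with $\beta=0$ gives $\|\bar\beta\|\le2/\gamma$.

Apply Proposition 2 with $b=\bar\beta$. Fix $k\ge1$, let $\mathcal D$ denote either side of (7), and put
$$h=r^k-\bar\beta,\qquad t=\|h\|,\qquad P=q\,g(r^k_{\mathcal S^c}).$$

*Case 1: $P\ge3/\theta$.* Rewrite (7) as
$$\mathcal D=\tfrac\rho2\|\beta^{k+1}-r^k\|^2-\langle\nabla f(\bar\beta),\beta^{k+1}-r^k\rangle+\langle\nabla f(\beta^{k+1}),\beta^{k+1}-\bar\beta\rangle+\langle u^k,h\rangle .$$
The first two terms sum to at least $-\|\nabla f(\bar\beta)\|^2/(2\rho)\ge-L/\rho$. The third is at least $f(\beta^{k+1})-f(\bar\beta)\ge-1$. By Lemma 1(b), the fourth equals
$$qg(r^k)-\langle u^k,\bar\beta\rangle\ge P-2\chi\eta/\gamma\ge P-1.$$
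Thus $\mathcal D\ge P-1-1/\theta\ge1$.

*Case 2: $P<3/\theta$.* We first show that

$$H(t)\le C(\mathcal N_k+P). \tag{10}$$

If $h$ lies in the cone of Definition 1, then $\mathcal N_k\ge\theta\gamma H(t)$. Otherwise
$$s^{1-q/2}t^q<\|h\|_{2,q}^q\le\frac P{q\lambda}+S^{1-q/2}t^q,$$
so $t^q\le C\eta^{2-q}P$. For small $\eta$ this gives $t\le1$ and $t^2\le P$. This proves (10).

By Lemma 2,

$$|\langle\nabla f(\bar\beta),h\rangle|\le2\nu\sqrt S\,t+C\eta P^{\frac1{2-q}}t^{\frac{2-2q}{2-q}}\le2\nu\sqrt S\,t+C\eta\big(P+H(t)\big). \tag{11}$$

The last step uses Young's inequality if $t\le1$, and $P<3/\theta$ if $t>1$. Lemma 1(b) gives $\langle u^k,h\rangle\ge P-\chi\mu\sqrt S\,t$. For any fixed $c'>0$ and small $\eta$,
$$(2\nu+\chi\mu)\sqrt S\,t\le c'H(t)+C\mu^2S,$$
as one sees by treating $t\le1$ and $t>1$ separately. Combining these bounds with (7) and (10), we obtain

$$\mathcal D\ge\tfrac12(\mathcal N_k+P)-C\mu^2S. \tag{12}$$

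By (6) and Proposition 1, $\mathcal E_{k+1}\le2\rho^2t^2+2L\mathcal N_k$. Hence $\min\{1,\mathcal E_{k+1}\}\le C(\mathcal N_k+P)$.

In both cases, therefore,
$$\mathcal E_k-\mathcal E_{k+1}\ge c\min\{1,\mathcal E_{k+1}\}-C\mu^2S\qquad(k\ge1).$$
Take $\eta$ so small that $C\mu^2S\le c/2$. If $\mathcal E_{k+1}>1$, then $\mathcal E_{k+1}\le\mathcal E_k-c/2$. So $\mathcal E_k$ falls to at most $1$ within $1+2\mathcal E_1/c$ steps and stays there. From then on, $(1+c)\mathcal E_{k+1}\le\mathcal E_k+C\mu^2S$.

The proximal map of $f$ is nonexpansive, so
$$\|\beta^1-\bar\beta\|\le\|r^0-\bar\beta\|+\|u^0+\nabla f(\bar\beta)\|/\rho.$$
By (6), this gives $\mathcal E_1\le C(1+\|r^0\|^2+\|u^0\|^2)$. It follows that $\mathcal E_k\le C\mu^2S$ for all $k$ in the stated range.

For these $k$ we have $\mathcal D\le\mathcal E_k/(2\rho)<1$, so Case 2 applies. Now (12) gives $\mathcal N_k+P\le C\mu^2S$. Together with (10), (11) and $\theta D(r^k,\bar\beta)\le\mathcal N_k$, this proves (9). Each nonzero group outside $\mathcal S$ contributes at least $q\lambda\tau^q\ge c\mu^2$ to $P$, so there are at most $CS$ of them. $\square$

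**Remark 1.** The theorem needs no side constraint and no lower bound on the nonzero coefficients. Under its assumptions every fixed point of (2) satisfies (9), and the algorithm leaves every local minimizer that violates (9).

## 3. ADMM Algorithm in High Dimensions

When $d\gg n$, the constant $L$ is large, while $M_s$ often stays bounded. By (6), ADMM is a proximal gradient method whose gradient is evaluated at $\beta^{k+1}$ instead of $r^k$. We show that this lag is harmless when $\rho^2\ge CML$ and the iterates are sparse, and that the iterates do stay sparse.

In this section $u^0=-\nabla f(r^0)$, so that $\beta^1=r^0$. Set $\beta^0=r^0$, $\Delta^0=0$ and $w^{k+1}=v^{k+1}-v^k$. Then $w^1=0$, and (6) gives

$$\beta^{k+1}=r^k+\Delta^k+w^{k+1}/\rho\qquad(k\ge0). \tag{13}$$

**Proposition 3.** *There are $C_1,C_2$, depending only on $q$ and $\chi$, with the following property. Let $s$ be a positive integer, let $M>0$ satisfy $M_{2s}\le M\le L$, and let $\rho\ge C_1\sqrt{ML}$. Let $r^0$ be $s_0$-sparse. Suppose that $F(r^0)-F(\beta)\le B$ for all $2s$-sparse $\beta$, and that $s_0+s_1<s$, where $B\ge0$ and $s_1=C_2MB/\mu^2$. Then:*

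*(a) Every $r^k$ is $(s_0+s_1)$-sparse, and $F(r^k)\le F(r^0)$.*

*(b) The residuals $\varrho_k=\rho\|\Delta^k\|+\sqrt M\,\omega(r^k,\beta^k)$ satisfy $\sum_{k\ge1}\varrho_k^2\le33\rho B$. For every $2s$-sparse $h$, $\langle\nabla f(r^k)+u^k,h\rangle\le\varrho_k\|h\|$.*

*(c) The sequence $(\beta^k,r^k,u^k)$ converges to a fixed point $(r,r,-\nabla f(r))$ of (2).*

**Proof.** Take $C_1\ge21$. Then $M/\theta=M+ML/\rho\le\rho/20$.

*Step 1: the lag.* Let $k\ge1$ and $\tilde r=r^k+\Delta^k$. By (13) and the three-point identity,
$$D(\tilde r,\beta^k)=D(\tilde r,\beta^{k+1})+D(\beta^{k+1},\beta^k)+\rho\|\tilde r-\beta^{k+1}\|^2 .$$
By (5) and (13),
$$2D(\beta^{k+1},\beta^k)\ge\frac{\rho^2}L\|\tilde r-\beta^{k+1}\|^2,\qquad L\|\tilde r-\beta^{k+1}\|^2\ge2D(\tilde r,\beta^{k+1}).$$
Hence $\omega(\tilde r,\beta^k)\ge(1+\rho/L)\,\omega(\tilde r,\beta^{k+1})$. Since $\tilde r=r^{k-1}+2\Delta^k$, two more applications of (5) give

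$$\omega(r^k,\beta^{k+1})\le(1-\theta)\,\omega(r^{k-1},\beta^k)+3\|\Delta^k\|_X. \tag{14}$$

Next, subtract consecutive instances of (13) and take the inner product with $-w^{t+1}$:
$$D_{\rm s}(\beta^{t+1},\beta^t)=-\langle w^{t+1},2\Delta^t-\Delta^{t-1}\rangle-\tfrac1\rho\langle w^{t+1},w^{t+1}-w^t\rangle .$$
Since $w^1=0$, we have $\sum_{t=1}^k\langle w^{t+1},w^{t+1}-w^t\rangle\ge0$. Proposition 1 and the Cauchy–Schwarz inequality then give

$$\sum_{t=1}^kD_{\rm s}(\beta^{t+1},\beta^t)\le9\sum_{t=1}^k\|\Delta^t\|_X^2. \tag{15}$$

*Step 2: descent.* Define $e_0=0$ and $e_k=(1-\theta)e_{k-1}+3\sqrt M\|\Delta^k\|$. If $r^0,\dots,r^k$ are $s$-sparse, then (14) gives $\omega(r^k,\beta^{k+1})\le e_k$.

Suppose that $r^{k+1}$ is $s$-sparse too. By (6), it minimizes $g(r)-\langle v^{k+1},r\rangle+\frac\rho2\|r-r^k\|^2$. Comparing with $r=r^k$ and using (5), we get
$$F(r^{k+1})\le F(r^k)+\sqrt M e_k\|\Delta^{k+1}\|-\tfrac{\rho-M}2\|\Delta^{k+1}\|^2 .$$
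The middle term is at most $\frac\theta6e_k^2+\frac{3M}{2\theta}\|\Delta^{k+1}\|^2$. By convexity, $e_{k+1}^2\le(1-\theta)e_k^2+\frac{9M}\theta\|\Delta^{k+1}\|^2$. Thus $\Phi(r,e)=F(r)+e^2/3$ satisfies

$$\Phi(r^{k+1},e_{k+1})\le\Phi(r^k,e_k)-\tfrac\rho4\|\Delta^{k+1}\|^2-\tfrac\theta6e_k^2. \tag{16}$$

*Step 3: sparsity.* Suppose that $r^0,\dots,r^{k-1}$ are $s$-sparse. By (16),

$$F(r^{k-1})\le F(r^0),\qquad \sum_{t<k}\|\Delta^t\|^2\le4B/\rho,\qquad e_{k-1}^2\le3B. \tag{17}$$

Let $J$ be any set of at most $s$ groups that are zero in $r^0$ and nonzero in $r^k$. For $G\in J$, choose $t_0\le k$ such that $r_G^{t_0-1}=0$ and $r^t_G\ne0$ for $t_0\le t\le k$. Put
$$\varphi_t=\big(|v_G^t|_*-(1-c_0)\mu\big)_+ .$$
Lemma 1(a) gives $\varphi_{t_0}\ge c_0\mu$. For $t_0\le t\le k$, Lemma 1(c) gives $\varphi_t\le\|v_G^t-u_G^t\|=\rho\|\Delta_G^t\|$. Also $\varphi_t^2-\varphi_{t+1}^2\le2\varphi_t\|w_G^{t+1}\|$. Telescoping, we obtain
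$$c_0^2\mu^2\le\|v_G^k\|^2+2\rho\sum_{t<k}\|\Delta_G^t\|\,\|w_G^{t+1}\| .$$
Sum over $G\in J$ and use $\|w_J^{t+1}\|^2\le MD_{\rm s}(\beta^{t+1},\beta^t)$. By the Cauchy–Schwarz inequality, (15) and (17),

$$c_0^2\mu^2|J|\le\|v_J^k\|^2+24MB. \tag{18}$$

Let $\Gamma=\|\nabla_Jf(r^{k-1})\|$ and $h=-\nabla_Jf(r^{k-1})/M$. The vector $r^{k-1}+h$ is $2s$-sparse, and $g$ is subadditive, so
$$F(r^0)-B\le F(r^{k-1}+h)\le F(r^0)-\frac{\Gamma^2}{2M}+g(h).$$
Since $\lambda\le\mu^{2-q}\rho^{q-1}$, Young's inequality gives
$$Mg(h)\le\chi(M/\rho)^{1-q}\big(\mu^2|J|+\Gamma^2\big).$$
Choose $C_1$ so that $\chi C_1^{q-1}\le c_0^2/16$. Then $\Gamma^2\le4MB+c_0^2\mu^2|J|/4$. By (5) and (17),
$$\|v_J^k\|^2\le2\Gamma^2+2Me_{k-1}^2\le14MB+c_0^2\mu^2|J|/2 .$$
With (18), this gives $|J|\le s_1$ for $C_2=76/c_0^2$. If $r^k$ had more than $s_1$ new groups, we could take $|J|=\lfloor s_1\rfloor+1\le s$, a contradiction. Induction proves (a).

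*Step 4: residuals and convergence.* We have $\varrho_k\le2\rho\|\Delta^k\|+\sqrt Me_{k-1}$. Summing (16) gives $\sum\varrho_k^2\le32\rho B+12MB/\theta\le33\rho B$. The other claim in (b) follows from (5) and

$$\nabla f(r^k)+u^k=\nabla f(r^k)-\nabla f(\beta^k)-\rho\Delta^k. \tag{19}$$

For (c) we use [18, Theorem 2.9]. It implies that a bounded sequence $x^k$ converges if, for a continuous Kurdyka–Łojasiewicz function $\Phi$ and constants $a,b>0$,
$$\Phi(x^{k+1})+a\|x^{k+1}-x^k\|^2\le\Phi(x^k),\qquad \operatorname{dist}(0,\partial\Phi(x^{k+1}))\le b\|x^{k+1}-x^k\| .$$
Our $\Phi$ is definable in the real exponential field, so it has the Kurdyka–Łojasiewicz property [19].

Take $x^k=(r^k,e_k)$, which is bounded because $\Phi$ is coercive. By the definition of $e_k$, the length $\|x^{k+1}-x^k\|$ is comparable to $\|\Delta^{k+1}\|+e_k$. So (16) is the first condition. By (4), the vector $(\nabla f(r^{k+1})+u^{k+1},\frac23e_{k+1})$ lies in $\partial\Phi(x^{k+1})$, and (19) and (5) give the second condition.

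Thus $r^k\to r$ and $e_k\to0$. It follows that $v^k$ and $u^k$ tend to $-\nabla f(r)$, and $\beta^k\to r$ by (13). Inequality (4) passes to the limit, so the limit is a fixed point. $\square$

**Theorem 2.** *Let $X$ and $y$ be arbitrary. Suppose that an integer $s$ and a number $M>0$ satisfy*
$$M_{2s}\le M\le L,\qquad s\mu^2\ge C_2M,\qquad \rho\ge C_1\sqrt{ML}.$$
*Then the iteration (2), started at $r^0=0$ and $u^0=-\nabla f(0)$, converges to a fixed point, and every $r^k$ is $s$-sparse.*

**Proof.** Since $F\ge0$ and $F(0)=\log2$, Proposition 3 applies with $B=\log2<1$. $\square$

To obtain accuracy as well, we lower $\lambda$ geometrically, as is done for proximal gradient methods in [20,21].

---

**Algorithm 1** ADMM with continuation.

- Step 1: Given $\rho,\mu,M$ and an integer $T$, let $j_*\ge1$ be the least integer with $2^{j_*}\mu\ge\sqrt M$. Put $\mu_j=2^{j_*-j}\mu$, and let $\lambda_j$ correspond to $\mu_j$ through (3). Set $\hat r_0=0$.
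- Step 2: For $j=1,\dots,j_*$, run $T$ iterations of (2) with $\lambda_j$, starting from $r^0=\hat r_{j-1}$ and $u^0=-\nabla f(r^0)$. Let $\hat r_j$ be an iterate $r^k$, $1\le k\le T$, with the smallest residual $\varrho_k$.
- Step 3: Return $\hat r=\hat r_{j_*}$.

---

**Theorem 3.** *Assume GRCC$(\gamma,s)$ and $M_s\le M\le L$. There is $C=C(q,\chi,\gamma,M)$ such that, if*
$$s\ge CS,\qquad C\nu\le\mu\le S^{-1/2},\qquad \rho\ge C\sqrt L,\qquad T\ge C\rho,$$
*then the output of Algorithm 1 is $CS$-sparse and*

$$f(\hat r)-f(\bar\beta)+\lambda\|\hat r_{\mathcal S^c}\|_{p,q}^q\le CS\mu^2,\qquad\|\hat r-\bar\beta\|^2\le CS\mu^2. \tag{20}$$

*If the last stage is continued indefinitely, it converges, and its limit also satisfies (20).*

**Proof.** We shall choose an integer $s_*\ge S$ of order $S$. The constants $C,C_3,C_4$ in this proof do not depend on that choice. By taking the constant in the hypotheses large, we may assume
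$$3s_*\le s,\qquad 3s_*\nu^2\le\min\{S\mu^2,\gamma^2/4\}.$$
Put $\alpha=\gamma^2/2$. By Lemmas 2 and 3, every $2s_*$-sparse $\beta$ with $f(\beta)\le\log2$ satisfies

$$f(\beta)-f(\bar\beta)\ge\tfrac\alpha2\|\beta-\bar\beta\|^2-CS\mu^2. \tag{21}$$

Let $\psi_j,g_j,F_j$ correspond to $\lambda_j$. Since $\rho\ge M$, we have $\lambda_j\le C\mu_j^{2-q}$.

*Step 1: one group.* Let $W(t)=\min\{t^q,t^{2q-2}\}$, with $W(0)=0$. Fix a group, and put $b=\bar\beta_G$ and $t=\|b\|/\mu_j$. We claim that

$$\begin{aligned}
\psi_j(b)-\psi_j(x)&\le\tfrac\alpha8\|x-b\|^2+C\mu_j^2W(t),\\
q\psi_j(x)-q\psi_j(b)-\langle u,x-b\rangle&\le\tfrac\alpha8\|x-b\|^2+C\mu_j^2W(t).
\end{aligned}\tag{22}$$

The first line is claimed for every $x$, and the second for every proximal pair $(x,u)$ for $\lambda_j$.

Let $t_0=32\chi/\alpha$. If $t\le t_0$, the left sides are at most $\psi_j(b)\le C\mu_j^2t^q$ and $\langle u,b\rangle\le\chi\mu_j^2t$, respectively. Both bounds are at most $C\mu_j^2W(t)$.

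If $t>t_0$, the inequality $|a^q-1|\le|a-1|$ gives
$$|\psi_j(x)-\psi_j(b)|\le C\mu_jt^{q-1}\|x-b\|.$$
When $\|x-b\|\le\|b\|/2$, Lemma 1(c) gives $\|u\|\le C\mu_jt^{q-1}$. Otherwise $\|u\|\le\chi\mu_j\le\frac\alpha{16}\|x-b\|$. Young's inequality now proves (22).

Put $W_j=\sum_GW(\|\bar\beta_G\|/\mu_j)$. The sum of $W$ along any dyadic progression is bounded in terms of $q$. Hence

$$\sum_jW_j\le CS. \tag{23}$$

*Step 2: one stage.* Let $\hat u_j$ and $\hat\varrho_j$ be the multiplier and the residual belonging to $\hat r_j$. Put $\hat u_0=-\nabla f(0)$ and $\hat\varrho_0=0$. Since $\|\nabla_Gf(0)\|\le\sqrt M\le\mu_0$, the groups of $(\hat r_0,\hat u_0)$ are proximal pairs for $\lambda_0$. Define
$$Z_j=\mu_j^2W_j+S\mu^2+\hat\varrho_j^2 .$$

Suppose inductively that Proposition 3 applied, with $s_*$ in place of $s$, to stages $1,\dots,j$. Then $\hat r_j$ is $s_*$-sparse, and $F_{j}(\hat r_j)\le\log2$ because the $\lambda_j$ decrease. Put
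$$h=\hat r_j-\bar\beta,\qquad A=f(\hat r_j)-f(\bar\beta),\qquad P=g_j(\hat r_j)-g_j(\bar\beta).$$
By convexity and Proposition 3(b), $A\le-\langle\hat u_j,h\rangle+\hat\varrho_j\|h\|$. With (21) and (22), this gives
$$A+qP\le\tfrac\alpha4\|h\|^2+CZ_j,\qquad A\ge\tfrac\alpha2\|h\|^2-CZ_j,\qquad P\ge g_j(h_{\mathcal S^c})-\tfrac\alpha8\|h\|^2-CZ_j .$$
Therefore

$$\|h\|^2+|A|+|P|+g_j(h_{\mathcal S^c})\le CZ_j. \tag{24}$$

For $j<j_*$, the penalty $g_{j+1}$ equals $2^{q-2}g_j$. So (21), (22) and (24) give
$$F_{j+1}(\hat r_j)-F_{j+1}(\beta)\le C_3Z_j$$
for all $2s_*$-sparse $\beta$ with $f(\beta)\le\log2$. If $f(\beta)>\log2$, the left side is negative. Thus $B=C_3Z_j$ is admissible in stage $j+1$.

*Step 3: all stages.* Let $\zeta_j=Z_j/\mu_j^2$. In each completed stage $i+1\le j$, at most $4C_2C_3M\zeta_i$ groups were added, and
$$\hat\varrho_{i+1}^2\le33\rho C_3Z_i/T\le Z_i/8 .$$
Hence $\zeta_{i+1}\le W_{i+1}+S\mu^2/\mu_{i+1}^2+\zeta_i/2$. By (23), $\sum_{i\le j}\zeta_i\le C_4S$.

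Now choose $s_*=\lfloor4C_2C_3C_4MS\rfloor+S$. Then $s_0+s_1<s_*$ in stage $j+1$, so Proposition 3 applies to it, and the induction is complete. Finally, $Z_{j_*}\le C_4S\mu^2$, and (24) gives (20). The limit of the last stage exists by Proposition 3(c), and the derivation of (24) applies to it with residual zero. $\square$

**Remark 2.** We always have $\|v^k_G\|\le2\sqrt M$. By (6) and Lemma 1(b), one iteration therefore moves a group by at most $(2\sqrt M+\chi\mu)/\rho$. If $M$, $\chi$ and the thresholds are bounded, reaching a coefficient of order one from zero takes at least of order $\rho$ iterations. Thus any choice $\rho>L$ costs at least of order $L$ iterations, whereas Theorem 3 uses $O(\sqrt L)$ per stage.

## 4. Gaussian Examples

Let $\sigma(t)=1/(1+e^{-t})$. In this section the pairs $(X_i,y_i)$ are independent, with $X_i\sim N(0,\Sigma)$ and $\mathbb P(y_i=1\mid X_i)=\sigma(X_i\bar\beta)$.

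### 4.1. Correlated Designs and the Minimax Rate

Assume that $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$ and $\|\bar\beta\|\le\Lambda$, and put
$$\varepsilon^2=\frac{m+\log(eN/S)}n .$$

**Lemma 4.** *There are $c,c',C,\gamma>0$, depending only on $\Lambda$, such that if $S\varepsilon^2\le c$, then with probability at least $1-C/N-Ce^{-cn}$,*
$$f(\bar\beta)\le1,\qquad\nu\le C\varepsilon,\qquad\frac{\|X\|^2}{4n}\le C\Big(1+\frac dn\Big),\qquad M_t\le C(1+t\varepsilon^2)\ \text{ for all }t\ge S,$$
*and GRCC$(\gamma,\lfloor c'/\varepsilon^2\rfloor)$ holds.*

**Proof.** Each summand $\ell_i$ of $nf(\bar\beta)$ satisfies $\mathbb Ee^{\ell_i/2}\le\sqrt2$. So $\mathbb P(f(\bar\beta)>1)\le(2/e)^{n/2}$.

The gradient $\nabla f(\bar\beta)$ is an average of independent centered sub-Gaussian vectors. A $1/2$-net on each of the $\binom NS$ supports and a union bound give $\nu\le C\varepsilon$. The bounds on $\|X\|$ and $M_t$ follow by a union bound from the standard estimate [22]
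$$\mathbb P\big(\|X_J\|>\sqrt\Lambda(\sqrt n+\sqrt{d_J}+x)\big)\le e^{-x^2/2},$$
where $X_J$ consists of the $d_J$ columns in the groups of $J$.

For the curvature we use $\sigma'(a+x)\ge\sigma'(a)e^{-|x|}$. For a unit vector $h$ and $0\le t\le1$, it gives
$$D(\bar\beta+th,\bar\beta)\ge\frac{t^2}2\cdot\frac1n\sum_i\sigma'(X_i\bar\beta)(X_ih)^2e^{-|X_ih|}.$$
By compactness, the summands have mean at least some $c_1(\Lambda)>0$. As functions of $X_ih$ they are bounded, $1$-Lipschitz and zero at zero.

Let $s=\lfloor c'/\varepsilon^2\rfloor\ge S$. By Lemma 2, unit vectors in the cone have $\|h\|_{2,1}\le\sqrt s$. Symmetrization, contraction [22] and Lemma 2 bound the expected uniform deviation of the average by
$$C\sqrt s\;\mathbb E\,\nu(w)\le C\sqrt s\,\varepsilon,\qquad w\sim N(0,\Sigma/n).$$
For small $c'$, the bounded differences inequality shows that the average is at least $c_1/2$ on the whole cone, with probability $1-e^{-cn}$. Convexity extends the bound to $t>1$. $\square$

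**Corollary 1.** *On the event of Lemma 4 the following hold, with constants depending only on $q$, $\chi$ and $\Lambda$, and in (i) also on $\rho$.*

*(i) Let $d\le\Lambda n$, $\rho>0$ and $C\varepsilon\le\mu\le c/\sqrt S$. From any start, $\|r^k-\bar\beta\|^2\le CS\mu^2$ for all $k\ge C(\|r^0\|^2+\|u^0\|^2+\log n)$.*

*(ii) If $\mu\ge C\varepsilon$ and $\rho\ge C\sqrt{1+d/n}$, then (2) converges from $r^0=0$, $u^0=-\nabla f(0)$.*

*(iii) Let $C\varepsilon\le\mu\le c/\sqrt S$, $\rho=C\sqrt{1+d/n}$ and $T=\lceil C\rho\rceil$. With a suitable constant $M$, Algorithm 1 uses $O(\sqrt{1+d/n}\,\log n)$ iterations and gives $\|\hat r-\bar\beta\|^2\le CS\mu^2$.*

**Proof.** Apply Theorems 1, 2 and 3, respectively. In (ii) take $s=\lceil1/\varepsilon^2\rceil$. $\square$

With $\mu=C\varepsilon$, the squared error in (i) and (iii) is of order $S(m+\log(eN/S))/n$. For equal group sizes and $S\le N/2$, this is the minimax rate. Indeed, the packing argument of [23] for linear regression applies here too, because the Kullback–Leibler divergence between two logistic samples is at most $\frac{n\Lambda}8\|\beta-\beta'\|^2$.

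### 4.2. Oscillation below the Threshold

Let $\mathbf e$ be the first coordinate vector.

**Theorem 4.** *Let $m=1$ and $\Sigma=I$. There are $c,C>0$, depending only on $q$, such that the following holds. Suppose that*
$$d\ge Cn,\qquad C\sqrt{\frac{\log d}n}\le\mu\le\frac c{\sqrt{\log n}},\qquad\bar\beta=8\mu\,\mathbf e .$$
*With probability at least $1-C/n$, for every $0<\rho\le c\sqrt{d/n}$, with $\lambda$ determined by (3), the iteration (2) started at $r^0=0$, $u^0=-\nabla f(0)$ does not converge. Moreover,*
$$\limsup_{k\to\infty}\|r^k-\bar\beta\|\ge\frac{\mu}{4\rho}\sqrt{\frac dn}.$$

**Proof.** On $\mathbb R^n$ use $\langle a,b\rangle_n=a^Tb/n$ and its norm $\|\cdot\|_n$. Let $x_j$ be the columns of $X$, and put
$$x=x_1,\quad\ell=d/n,\quad K=XX^T/n,\quad\hat x=\ell K^{-1}x,\quad\phi=\sigma-\tfrac12,\quad\tilde y=y-\tfrac12 .$$
With $\pi^k=\phi(X\beta^k)$, taken entrywise, we have $v_j^k=\langle x_j,\tilde y-\pi^k\rangle_n$.

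Fix a small $\eta=\eta(q)$. The constants below are absolute. By the choice of the constants in the statement, $\ell^{-1/2}\le\eta$ and $\rho\le\eta\sqrt\ell$.

*Step 1: the random event.* With the stated probability, for all $j$,

$$\begin{gathered}
\|K/\ell-I\|\le\eta,\qquad\|x_j\|_n\le2,\qquad|\langle x_j,x\rangle_n-\mathbf 1_{j=1}|\le\eta,\\
|\langle x_j,\tilde y\rangle_n-2\mu\mathbf 1_{j=1}|\le\eta\mu,\qquad\mu\|x\|_\infty\le\eta,\qquad\mu\|\hat x\|_\infty\le\eta .
\end{gathered}\tag{25}$$

These follow from standard concentration bounds [22] and two observations. First, $\mathbb E[Z\phi(8\mu Z)]=2\mu+O(\mu^3)$ for $Z\sim N(0,1)$. Second, the law of $\hat x$ is rotation invariant, so $\|\hat x\|_\infty\le C\sqrt{\log n}\,\|\hat x\|_n$ with probability at least $1-1/n$.

Assume (25), and take $L=\ell$. Note that $\|\hat x-x\|_n\le C\eta$. The function $t\mapsto\langle x,\tilde y-\phi(tx)\rangle_n$ is positive at $0$ and negative at $10\mu$. So there is $b\in(0,10\mu)$ such that $v^*=-\nabla f(b\mathbf e)$ has $v_1^*=0$.

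In Steps 2 and 3 we show by induction that every $r^k$ is a multiple of $\mathbf e$. Assume this for $r^0,\dots,r^k$.

*Step 2: an energy bound.* Use Proposition 2 centered at $b\mathbf e$. For $t\le k$,
$$\mathcal E_{t+1}\le\mathcal E_t-\frac{2\rho}\ell\|v^{t+1}-v^*\|^2-2\rho\,u_1^t(r_1^t-b).$$
If $r_1^t\notin[0,b]$, then $u_1^t(r_1^t-b)\ge0$ by Lemma 1(b), and the energy does not increase.

If $r_1^t\in[0,b]$, then $u_1^t(r_1^t-b)\ge-30\mu^2$, including at $t=0$. Then either the energy does not increase, or $\|v^{t+1}-v^*\|^2\le30\ell\mu^2$. In the latter case,
$$\mathcal E_{t+1}=\|\rho(r_1^t-b)\mathbf e+v^{t+1}-v^*\|^2\le C\ell\mu^2 .$$
Also $\mathcal E_0\le C\ell\mu^2$ by (5). Hence $\mathcal E_{t+1}\le C\ell\mu^2$ for all $t\le k$.

Put $\zeta=\pi^{t+1}-\phi(bx)$. Then $\|v^{t+1}-v^*\|^2=\langle\zeta,K\zeta\rangle_n$ and $|v_1^{t+1}|\le2\|\zeta\|_n$. Dropping the first coordinate in $\mathcal E_{t+1}$ gives $(\ell/2-4)\|\zeta\|_n^2\le\mathcal E_{t+1}$. Therefore

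$$\|\pi^{t+1}\|_n\le C\mu,\qquad|v_1^{t+1}|\le C\mu,\qquad\rho|r_1^t|\le C\sqrt\ell\,\mu\qquad(t\le k). \tag{26}$$

*Step 3: reduction to scalars.* Define $a_0=0$ and

$$\ell(a_{k+1}-a_k)=\rho\,(r_1^k+\Delta_1^k-4a_{k+1}),\qquad\xi^k=\pi^k-a_k\hat x. \tag{27}$$

Thus $\xi^0=0$. Suppose that $\|\xi^k\|_n\le\mu$. By (26), $|a_k|\le C\mu$, and then (27) gives $|a_{k+1}|\le C\mu$. Since $\phi^{-1}(t)=4t+O(|t|^3)$ near zero, (25) shows that
$$\varsigma=\phi^{-1}(a_{k+1}\hat x)-4a_{k+1}x\quad\text{satisfies}\quad\|\varsigma\|_n\le C_*\eta\mu$$
for an absolute constant $C_*$. Multiplying (13) by $X$ and using (27), we get
$$K(\xi^{k+1}-\xi^k)=-\rho\big(\phi^{-1}(\pi^{k+1})-\phi^{-1}(a_{k+1}\hat x)\big)-\rho\varsigma .$$
Since $(\phi^{-1})'\ge4$,
$$\langle K(\xi^{k+1}-\xi^k),\xi^{k+1}\rangle_n\le-4\rho\|\xi^{k+1}\|_n^2+\rho C_*\eta\mu\|\xi^{k+1}\|_n .$$
So either $\|\xi^{k+1}\|_n\le C_*\eta\mu/4$, or $\langle\xi^{k+1},K\xi^{k+1}\rangle_n\le\langle\xi^k,K\xi^k\rangle_n$. The bound
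$$\langle\xi^k,K\xi^k\rangle_n\le2\ell(C_*\eta\mu/4)^2$$
is therefore preserved. It implies $\|\xi^{k+1}\|_n\le C_*\eta\mu/2\le\mu$. By (25),

$$v_1^{k+1}=2\mu-a_{k+1}+O(\eta\mu),\qquad v_j^{k+1}=O(\eta\mu)\quad(j\ge2). \tag{28}$$

Lemma 1(a) gives $r_j^{k+1}=0$ for $j\ge2$. This closes the induction, so (26)–(28) hold for all $k$.

*Step 4: oscillation.* Put $\delta=\ell^{-1/2}$, $q_*=q/(2-q)$ and
$$R_k=\frac{\rho\delta r_1^k}\mu,\qquad V_k=\frac{v_1^k}\mu,\qquad U_k=\frac{u_1^k}\mu,\qquad Y_k=2-\frac{a_k}\mu .$$
These sequences are bounded by absolute constants. By (6), (27) and (28),

$$R_k-R_{k-1}=\delta(V_k-U_k),\qquad Y_{k+1}-Y_k=-\delta\big(R_k+O(\eta)\big),\qquad V_k=Y_k+O(\eta). \tag{29}$$

By Lemma 1, $R_k>0$ holds if $R_{k-1}/\delta+V_k>1$, and only if $R_{k-1}/\delta+V_k\ge1$. When $R_k>0$,

$$R_k\ge(1-q_*)\delta,\qquad U_k=q_*\big((1-q_*)\delta/R_k\big)^{1-q}\le q_*. \tag{30}$$

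We claim that, for small $\eta$, every maximal run of positive values of $R_k$ has length less than $4/\delta$ and contains a value at least $1/2$.

Suppose not, and take counterexamples with $\eta\to0$. If the run starts at $k_0$, then $V_{k_0}\ge1$. Interpolate $(R_k,Y_k)$ linearly in the time $(k-k_0)\delta$. By (29) and the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,4]$ to Lipschitz functions $(R,Y)$ with
$$R(0)=0,\qquad Y(0)\ge1,\qquad Y'=-R .$$
We may also assume that the rescaled run lengths, truncated at $4$, converge to some $\Theta$. By (30), a run cannot end while $V_k>q_*$. Hence $\Theta>0$.

On $[0,\Theta]$ we have $R\ge0$ and $Y-q_*\le R'\le Y$ almost everywhere. By (30), $R'=Y$ wherever $R>0$. So $R$ is positive just after time $0$, and
$$R(t)=Y(0)\sin t,\qquad Y(t)=Y(0)\cos t\qquad\text{for }0\le t\le\min\{\Theta,\pi\}.$$
If $\Theta<4$, then $R(\Theta)=0$, so in every case $\Theta\ge\pi$. If $\Theta>\pi$, then $R'\le Y<0$ just after $\pi$, which contradicts $R\ge0$. Thus $\Theta=\pi$ and $R(\pi/2)\ge1$. This contradicts the choice of the counterexamples and proves the claim. By symmetry it also holds for negative runs, with a value at most $-1/2$.

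Finally, $R_k$ is not eventually zero. Otherwise (27) would give $a_k\to0$, and then $V_k>1$ for large $k$, which forces $R_k>0$. So there are infinitely many runs, each of finite length, and each contains an iterate with $|r_1^k|\ge\mu\sqrt\ell/(2\rho)$. Such a sequence cannot converge. Since $8\mu\le\mu\sqrt\ell/(4\rho)$, the error bound follows. $\square$

**Remark 3.** Together with Corollary 1(ii), Theorem 4 locates the convergence threshold of this model at $\rho\asymp\sqrt{d/n}$. It also shows that the constant in Theorem 1 cannot be independent of $L$.

Now let $d/n$ be a large constant, $\rho=0.1$, and $\mu$ a large constant times $\sqrt{\log d/n}$. For large $n$, both Theorem 4 and Corollary 1(i) apply. The iterates never converge, and yet every late iterate has error of the minimax order.

## 5. Conclusions

Under a restricted curvature condition and a suitable choice of $\lambda$, the ADMM iterates for $l_{p,q}$-regularized logistic regression satisfy an oracle inequality and a recovery bound. When $L$ is bounded, this holds for any fixed $\rho$ and any start, with or without convergence. When $L$ is large, the relevant scale for $\rho$ is $\sqrt{ML}$. Above it, the algorithm converges from the zero start, and continuation makes it accurate. Below it, the algorithm can oscillate forever on Gaussian data.

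Three questions remain open: the effect of solving the subproblems inexactly, the best dependence on the group size when $p<2$, and whether averaging the iterates restores the minimax rate for general designs when $d\gg n$ and $\rho$ is fixed.

## References

1. Yuan, M.; Lin, Y. Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* **2006**, *68*, 49–67.
2. Meier, L.; van de Geer, S.; Bühlmann, P. The group lasso for logistic regression. *J. R. Stat. Soc. B* **2008**, *70*, 53–71.
3. Huang, J.; Ma, S.; Xie, H.; Zhang, C.-H. A group bridge approach for variable selection. *Biometrika* **2009**, *96*, 339–355.
4. Hu, Y.; Li, C.; Meng, K.; Qin, J.; Yang, X. Group sparse optimization via $l_{p,q}$ regularization. *J. Mach. Learn. Res.* **2017**, *18*, 1–52.
5. Zhang, Y.; Wei, C.; Liu, X. Group logistic regression models with $l_{p,q}$ regularization. *Mathematics* **2022**, *10*, 2227.
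6. Li, G.; Pong, T.K. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* **2015**, *25*, 2434–2460.
7. Wang, Y.; Yin, W.; Zeng, J. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* **2019**, *78*, 29–63.
8. Themelis, A.; Patrinos, P. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.* **2020**, *30*, 149–181.
9. Mei, S.; Ke, C.; Lou, Y.; Ahn, M. ADMM and linearized ADMM for weakly convex minimization. *arXiv* **2026**, arXiv:2609.12167.
10. Bayram, İ.; Selesnick, I.W. The Douglas–Rachford algorithm for weakly convex penalties. *arXiv* **2015**, arXiv:1511.03920.
11. Loh, P.-L.; Wainwright, M.J. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **2015**, *16*, 559–616.
12. Barber, R.F.; Sidky, E.Y. Convergence for nonconvex ADMM, with applications to CT imaging. *J. Mach. Learn. Res.* **2024**, *25*; arXiv:2006.07278.
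13. Zhang, C.-H.; Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Stat. Sci.* **2012**, *27*, 576–593.
14. Liu, H.; Barber, R.F. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference* **2020**, *9*, 899–933.
15. Marjanovic, G.; Solo, V. On $l_q$ optimization and matrix completion. *IEEE Trans. Signal Process.* **2012**, *60*, 5714–5724.
16. Lions, P.-L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
17. Negahban, S.N.; Ravikumar, P.; Wainwright, M.J.; Yu, B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Stat. Sci.* **2012**, *27*, 538–557.
18. Attouch, H.; Bolte, J.; Svaiter, B.F. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* **2013**, *137*, 91–129.
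19. Bolte, J.; Daniilidis, A.; Lewis, A.; Shiota, M. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* **2007**, *18*, 556–572.
20. Xiao, L.; Zhang, T. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* **2013**, *23*, 1062–1091.
21. Wang, Z.; Liu, H.; Zhang, T. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Stat.* **2014**, *42*, 2164–2201.
22. Wainwright, M.J. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*; Cambridge University Press: Cambridge, UK, 2019.
23. Lounici, K.; Pontil, M.; van de Geer, S.; Tsybakov, A.B. Oracle inequalities and optimal inference under group sparsity. *Ann. Stat.* **2011**, *39*, 2164–2204.
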